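# Constrained Binary Decision Making, One Constraint at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary decision strategy accepts or rejects each input, and the best strategy is often defined by minimizing one integral under bounds on two others. Průša and Franc state that every optimal strategy compares a linear combination of two density ratios with a threshold. We give a short proof that removes the two constraints in turn, using the same elementary lemma. Each parameter is obtained as a supremum of ratios, and no separation, duality or compactness theorem is invoked. The published statement needs one correction: it is false in two extremal situations unless the parameters may be infinite. We prove the corrected statement with no additional assumptions, and we obtain the published statement on every instance where it is true.

## 1 Introduction

Binary decision making (BDM) is the task of accepting or rejecting an observation while keeping certain error rates within prescribed limits. Its prototype is the Neyman-Pearson problem [8], which has one constraint and is solved by thresholding a likelihood ratio. Selective classification with out-of-distribution data leads to problems with two constraints [5].

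Průša and Franc [9] unified these problems. Their main theorem says that, on an arbitrary measure space, every optimal strategy thresholds a single linear score. Their proof maps the inputs to the plane, excludes six kinds of point configurations, and ends with Carathéodory's theorem and a case analysis.

Closely related results are classical. Dantzig and Wald [3] established necessary conditions in the Neyman-Pearson problem with several equality constraints. The textbook version [7, Theorem 3.6.1] and its multiclass extension [2] provide multipliers when the constraint values are interior to the attainable set. The shortest earlier route we know to the theorem of [9] is the usual Lagrangian one, for instance through the theorem of the alternative in [4]. That route leaves its main step to the separating hyperplane theorem.

In this paper, we give a proof with no such outside step. Section 2 presents two counterexamples to the literal statement of [9]. Section 3 states the corrected theorem and determines exactly when the literal statement holds. Section 4 treats related tasks. The whole proof of the theorem, one lemma and three short steps, is in Appendix A.

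## 2 Examples of extremal binary decision making problems

Let $\mathcal X$ be a measure space, let $R,p,q:\mathcal X\to[0,\infty)$ be integrable, and let $\delta,\sigma\ge0$. A *strategy* is a measurable function $c:\mathcal X\to[0,1]$. We write $\langle f,c\rangle=\int_{\mathcal X}f(x)c(x)\,dx$. The generic BDM problem is

$$\min_{c}\ \langle R,c\rangle\quad\text{s.t.}\quad\langle p,c\rangle\ge\delta\quad\text{and}\quad\langle q,c\rangle\le\sigma.\tag{1}$$

On the set $\{p>0\}$, define the scores

$$s_\mu=\frac Rp+\mu\,\frac qp\quad(\mu\in\mathbb R),\qquad s_\infty=\frac qp.$$

The label $\mu=\infty$ for the last score also appears in the experiments of [5]. For $\lambda,\mu\in\mathbb R\cup\{\infty\}$, let $\mathcal X^<$ and $\mathcal X^>$ be the subsets of $\{p>0\}$ on which $s_\mu<\lambda$ and $s_\mu>\lambda$, respectively. We say that $(\lambda,\mu)$ *describes* a strategy $c$ if

$$\int_{\mathcal X^<}p(x)c(x)\,dx=\int_{\mathcal X^<}p(x)\,dx\quad\text{and}\quad\int_{\mathcal X^>}p(x)c(x)\,dx=0.\tag{2}$$

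Equivalently, $c=1$ almost everywhere (a.e.) on $\mathcal X^<$ and $c=0$ a.e. on $\mathcal X^>$.

Theorem 1 of [9] asserts that every optimal solution of (1) is described by a pair of *real* numbers. Either parameter can fail to be real.

### 2.1 Smallest attainable false positive rate

Take $\mathcal X=[0,1]^2$ with Lebesgue measure, and let

$$p(x)=1,\qquad q(x)=2x_1,\qquad R(x)=x_2,\qquad\delta=\tfrac12,\qquad\sigma=\tfrac14.$$

The indicator $c^*$ of $\{x_1<\frac12\}$ meets both constraints with equality. For any feasible $c$, the function $(q-p)(c-c^*)$ is non-negative, while its integral is

$$(\langle q,c\rangle-\sigma)-(\langle p,c\rangle-\delta)\le0.$$

Hence $c=c^*$ a.e., so $c^*$ is the unique optimal solution.

Now fix real $\lambda,\mu$. The function $s_\mu-\lambda=x_2+2\mu x_1-\lambda$ is nonzero at some point $(\frac12,y)$ with $0<y<1$, so it has constant sign on a small disc around that point. However, $c^*$ equals 1 on one half of the disc and 0 on the other half. Thus no real pair describes $c^*$, whereas $(\lambda,\mu)=(1,\infty)$ does.

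### 2.2 Full coverage

Take $\mathcal X=(0,1]$, $p=1$, $q=0$, $R(x)=x^{-1/2}$ and $\delta=\sigma=1$. Up to null sets, the only feasible strategy is $c^*=1$. For real $\lambda,\mu$, the set $\mathcal X^>=\{R>\lambda\}$ has positive measure, so (2) fails. The pair $(\infty,0)$ describes $c^*$.

### 2.3 Summary

Theorem 1 of [9] cannot be proved as printed. The argument there looks for a separating line in the plane with coordinates $(q/p,R/p)$. In the first example, this line is vertical. In the second, the threshold lies at infinity. We show next that allowing these two possibilities is the only correction needed.

## 3 Main result

Suppose that Problem (1) has an optimal solution, and let $v$ be the optimal value. With the convention $\sup\emptyset=0$, used throughout, define

$$\mu^*=\sup\left\{\frac{v-\langle R,c\rangle}{\langle q,c\rangle-\sigma}\ \middle|\ c\text{ is a strategy},\ \langle p,c\rangle\ge\delta,\ \langle R,c\rangle<v\right\}\in[0,\infty].\tag{3}$$

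The denominators are positive, because a strategy with value below $v$ is infeasible. Informally, $\mu^*$ is the best saving in the objective per unit of violation of the second constraint.

**Theorem 1.** *There exists $\lambda^*\in[0,\infty]$ such that $(\lambda^*,\mu^*)$ describes every optimal solution of Problem (1). Moreover:*

1. *$\mu^*$ is finite if some strategy satisfies $\langle p,c\rangle\ge\delta$ and $\langle q,c\rangle<\sigma$;*
2. *$\lambda^*$ is finite if $\delta<\langle p,1\rangle$.*

Here a single non-negative pair serves all optimal solutions, while [9] lets the pair depend on the solution. The next lemma identifies all instances on which the published statement holds. It is not used in the proof of Theorem 1.

**Lemma 1.** *An optimal solution $c^*$ is described by a pair of real numbers if and only if one of the following holds:*

1. *$\delta<\langle p,1\rangle$ and $\mu^*<\infty$;*
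2. *$\delta=\langle p,1\rangle$ and, for some real $\mu$, the score $s_\mu$ is essentially bounded above.*

*Proof.* Feasibility gives $\delta\le\langle p,1\rangle$. If equality holds, then $c^*=1$ a.e. on $\{p>0\}$, and (2) says exactly that $s_\mu\le\lambda$ a.e. there. This settles the second case.

Let $\delta<\langle p,1\rangle$. If $\mu^*<\infty$, Theorem 1 supplies a real pair. Suppose, for a contradiction, that a real pair $(\lambda,\mu)$ describes $c^*$ and that $\mu^*=\infty$. The set in (3) is then non-empty, so $v>0$, and hence $\delta>0$.

Setting $c^*$ to zero on $\{p=0\}$ preserves optimality and (2), so assume this has been done. By item 1 of Theorem 1, $\langle q,c^*\rangle=\sigma$. Also $\langle p,c^*\rangle=\delta$, since otherwise scaling $c^*$ down would improve it.

Take any $c$ admitted in (3). Set it to zero on $\{p=0\}$ and scale it down so that $\langle p,c\rangle=\delta$. It remains admitted, and its ratio does not decrease. By (2),

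$$(R+\mu q-\lambda p)(c-c^*)\ge0\quad\text{a.e.}$$

Integration gives $v-\langle R,c\rangle\le\mu(\langle q,c\rangle-\sigma)$. Therefore $\mu^*\le\mu$, a contradiction. $\square$

The first case is an instance of a known principle, due to Gale [6]: multipliers exist exactly when the optimal value has bounded steepness.

**Finiteness of the parameters.** Let $\sigma_{\min}=\inf\{\langle q,c\rangle\mid\langle p,c\rangle\ge\delta\}$. Every feasible instance has $\sigma\ge\sigma_{\min}$ and $\delta\le\langle p,1\rangle$. By Theorem 1, the published statement holds whenever both inequalities are strict. Each example of Section 2 has equality in exactly one of them.

**Proof technique.** A strategy that violates a constraint can be mixed with one that has slack so that the constraint becomes tight. The mixture cannot beat the optimum. Hence every rate of saving obtained by violating the constraint is at most every rate of loss incurred by leaving slack, and a number between the two families of rates is a multiplier. Lemma 2 in Appendix A records this fact. After two applications no constraint is left, and the problem is solved pointwise.

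This device is old, and we do not claim Lemma 2 as new. Placing a number between two families of ratios is the one-dimensional step in the proof of the Hahn-Banach theorem [10, Theorem 3.2]. It is also the basic step of Fourier-Motzkin elimination. The closest method we know is that of Basu, Martin and Ryan [1], who derive Slater's theorem from an elimination theory for semi-infinite linear programs. The final pointwise comparison goes back to Neyman and Pearson [8]. Our contribution is to reduce the theorem of [9] to this one device, to correct it, and to determine its exact range of validity.

For comparison, the Lagrangian proof constructs a convex set in $\mathbb R^3$, separates it from a point, determines the signs of the normal vector, normalizes that vector, and then argues pointwise. We keep only the last step. Lemma 2 replaces all the others, together with the proof of the separation theorem itself. It also yields formula (3).

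## 4 General tasks

We now apply the result to three further formulations.

**Problem 1:** Minimize $\langle R,c\rangle$ subject only to $\langle p,c\rangle\ge\delta$.

This is (1) with $q=0$. The set in (3) is empty, so $\mu^*=0$, and every optimal solution thresholds $R/p$.

**Problem 2:** Given $\delta>0$, minimize the selective risk $\langle R,c\rangle/\langle p,c\rangle$ under the constraints of (1).

We use the rescaling from [9]. If $c$ is feasible, then $\delta c/\langle p,c\rangle$ is feasible and has the same selective risk, which is therefore at least $v/\delta$. Every optimal solution of (1) attains this bound, and Theorem 1 describes these solutions. Section 2.1 shows that $\mu=\infty$ must be allowed here too.

**Problem 3:** Given integrable $q_1,\dots,q_n$, minimize $\langle R,c\rangle$ subject to $\langle p,c\rangle\ge\delta$ and $\langle q_i,c\rangle\le\sigma_i$ for $i=1,\dots,n$.

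This extension is left open in [9], although it is also within reach of the classical results [3, 4]. Our proof only needs its first step repeated. Let $K_j$ be the set of strategies with $\langle p,c\rangle\ge\delta$ and $\langle q_i,c\rangle\le\sigma_i$ for all $i\le j$, and put $w_n=R$.

Suppose that every optimal solution minimizes $\langle w_j,\cdot\rangle$ over $K_j$. Apply Lemma 2 on $K_{j-1}$ with $F=\langle w_j,\cdot\rangle$ and $G=\langle q_j,\cdot\rangle-\sigma_j$. Every optimal solution then minimizes $\langle w_{j-1},\cdot\rangle$ over $K_{j-1}$, where $w_{j-1}=w_j+tq_j$ if $t<\infty$, and $w_{j-1}=q_j$ otherwise.

Steps 2 and 3 of Appendix A, applied to $w_0$, show that all optimal solutions threshold a common score

$$\alpha\,\frac Rp+\sum_{i=1}^n\mu_i\,\frac{q_i}p$$

at a common level $\lambda\in[0,\infty]$. The coefficients $\alpha\in\{0,1\}$ and $\mu_i\in[0,\infty)$ are not all zero, and $\lambda$ is finite if $\delta<\langle p,1\rangle$. If some feasible strategy satisfies all $n$ upper bounds strictly, then $t=\infty$ never occurs in the induction, so $\alpha=1$.

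## 5 Conclusion

The threshold form of optimal BDM strategies follows from mixing two strategies and taking a supremum. The argument works on any measure space and for any finite number of constraints. It proves the theorem of [9] wherever that theorem is true, and it gives the correct strategy, with an infinite parameter, on the remaining instances.

## A Appendix (proof of Theorem 1)

**Lemma 2.** *Let $F,G$ be real affine functions on a convex set $K$, and let $c^*$ minimize $F$ over $\{c\in K\mid G(c)\le0\}$. Put*

$$t=\sup\left\{\frac{F(c^*)-F(a)}{G(a)}\ \middle|\ a\in K,\ F(a)<F(c^*)\right\}\in[0,\infty].$$

*If $t<\infty$, then $c^*$ minimizes $F+tG$ over $K$. If $t=\infty$, then $G\ge0$ on $K$, so $c^*$ minimizes $G$ over $K$.*

*Proof.* Subtract a constant from $F$ so that $F(c^*)=0$. By optimality, $G>0$ on $A=\{F<0\}$ and $F\ge0$ on $B=\{G<0\}$. For $a\in A$ and $b\in B$, the convex combination

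$$c=\frac{G(a)\,b-G(b)\,a}{G(a)-G(b)}$$

has $G(c)=0$. Hence $F(c)\ge0$, which rearranges to $-F(a)/G(a)\le-F(b)/G(b)$. Therefore

$$-\frac{F(a)}{G(a)}\le t\quad(a\in A),\qquad t\le-\frac{F(b)}{G(b)}\quad(b\in B).\tag{4}$$

This also holds for empty $A$, where $t=0$.

If $t=\infty$, then (4) forces $B=\emptyset$. If $t<\infty$, then (4) says that $F+tG\ge0$ on $A\cup B$. The same holds on the rest of $K$, where $F,G\ge0$. Since $F(c^*)+tG(c^*)\le0$, the point $c^*$ is a minimizer. $\square$

*Proof of Theorem 1.* Let $c^*$ be any optimal solution of (1).

*Step 1: remove the constraint on $q$.* Apply Lemma 2 to the set $K$ of strategies with $\langle p,c\rangle\ge\delta$, taking $F=\langle R,\cdot\rangle$ and $G=\langle q,\cdot\rangle-\sigma$. Then $t=\mu^*$, and $c^*$ minimizes $\langle w,\cdot\rangle$ over $K$, where

$$w=\begin{cases}R+\mu^*q&\text{if }\mu^*<\infty,\\ q&\text{if }\mu^*=\infty.\end{cases}$$

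In the second case, $\langle q,c\rangle\ge\sigma$ throughout $K$. This proves item 1.

*Step 2: remove the constraint on $p$.* Apply Lemma 2 to the set of all strategies, taking $F=\langle w,\cdot\rangle$ and $G=\delta-\langle p,\cdot\rangle$, and put $\lambda^*=t$. This number is the same for all optimal $c^*$, because it involves $c^*$ only through the minimum value $F(c^*)$.

If $\lambda^*=\infty$, then $G(1)\ge0$, so

$$\langle p,1\rangle\le\delta\le\langle p,c^*\rangle\le\langle p,1\rangle.$$

This proves item 2. It also gives $c^*=1$ a.e. on $\{p>0\}$, which is (2) for $\lambda^*=\infty$.

*Step 3: minimize pointwise.* If $\lambda^*<\infty$, then $c^*$ minimizes $\langle h,\cdot\rangle$ over all strategies, where $h=w-\lambda^*p$. Let $e$ be the indicator of $\{h<0\}$. The function $h\,(c^*-e)$ is non-negative and has integral at most zero, so it vanishes a.e. Thus $c^*=1$ a.e. on $\{h<0\}$ and $c^*=0$ a.e. on $\{h>0\}$. Since $h=p\,(s_{\mu^*}-\lambda^*)$ on $\{p>0\}$, this gives (2). $\square$
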